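# Variable penalty matrices in separable convex programming: nearly tight bounds for one expensive block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting versions of the augmented Lagrangian method allow a positive definite penalty matrix in each subproblem. We determine, up to logarithmic factors, how far this freedom can reduce the number of subproblems of one designated block when the other blocks may be solved polynomially many times. The problem has $l$ linear constraints, any number of convex blocks, and a saddle point of known size. No smoothness, strong convexity or error bound is assumed.

We give a randomized scheme that reaches accuracy $\epsilon$ with $O(\sqrt l\,\ln(lm/\epsilon))$ subproblems of the designated block, where $m$ is the number of blocks. Its penalty matrix is changed by updates whose ranks add up to $l$ times logarithmic factors. For $\epsilon\le 1/(100l^2)$, both quantities are nearly optimal. If the penalty matrix may only be rescaled and changed by rank $k\ge1$ between subproblems, the optimal number is $\sqrt l+l/k$ up to logarithmic factors. At this accuracy, scalar penalties need order $l$ subproblems of the designated block. So do deterministic methods that solve every block once per sweep, whatever matrices they use.

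*Key words and phrases.* Convex programming, augmented Lagrangian method, splitting method, penalty matrix, oracle complexity.

## 1. Introduction

Consider the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $m,l\ge2$ and $b\in\mathbb R^l$. The functions $\theta_i$ are closed, proper and convex, the sets $\mathcal X_i$ are closed and convex, and each $A_i$ has full column rank.

The augmented Lagrangian method minimizes over all blocks jointly. Its splitting versions, among them the alternating direction method of multipliers (ADMM), treat one block at a time through subproblems

$$\mathsf S_i(\lambda,z,H):=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\lambda^TA_ix_i+\tfrac12\|A_ix_i-z\|_H^2\Big\},\qquad H\succ0.\tag{1.2}$$

The direct extension of ADMM to $m\ge3$ can diverge [7]. Dai, Han, Yuan and Zhang [8] obtained a convergent scheme by updating the multiplier after each subproblem (1.2) and adding a correction step. Their theorem holds for every penalty matrix $H$, while their experiments use a tuned multiple of the identity. This leaves open how much a well-chosen matrix can gain.

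Convergence with varying penalty matrices was established in [12, 17]. Under smoothness and strong convexity, the matrix can be chosen to improve a condition number [11]. For general convex blocks and high accuracy, the benchmark is a cutting-plane method on the dual [24], which visits every block about $l\ln(1/\epsilon)$ times. Dong et al. [9] reduce the count when blocks involve few constraints, but it remains of order $l$ per block when they involve all of them.

The subproblems of a splitting method often differ greatly in cost. One may require a large simulation while the others have closed forms. As in gradient sliding [19], we therefore count the expensive block, say block $m$, separately.

We call (1.1) *normalized* if its Lagrangian has a saddle point $(x^*,\lambda^*)$ with

$$\|\lambda^*\|\le1,\qquad\|A_ix_i^*\|\le1\quad(i=1,\dots,m).\tag{1.3}$$

Any known bounds on these norms give (1.3) after scaling. For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is a point $x\in\prod_i\mathcal X_i$ with $|\theta(x)-\theta(x^*)|\le\epsilon$ and $\|\sum_iA_ix_i-b\|\le\epsilon$.

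A method knows $b$ and the matrices $A_i$, and works in exact real arithmetic. It learns about $\theta_i$ and $\mathcal X_i$ only through *solves*. A solve takes any $(\lambda,z,H)$ and returns the point (1.2) with its value of $\theta_i$. Let $N$ be the number of solves of block $m$, and $Q$ the number of solves of all blocks. If $H_1,\dots,H_N$ are the matrices used for block $m$ and $H_0=I$, put

$$r_j:=\min_{\alpha>0}\operatorname{rank}(H_j-\alpha H_{j-1}),\qquad R:=\sum_{j=1}^Nr_j.\tag{1.4}$$

Thus $R=0$ for every rule that tunes a scalar penalty, and $r_j\le2$ for the usual quasi-Newton updates.

With $L:=\ln(lm/\epsilon)$, we construct a randomized scheme for normalized problems with

$$N=O(\sqrt l\,L),\qquad R=O(l\sqrt{\ln l}\,L),\qquad Q\le m\cdot\operatorname{poly}(l,L).\tag{1.5}$$

For $\epsilon\le1/(100l^2)$, we prove that every method that succeeds with probability $2/3$ on all normalized problems has, in the worst case,

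$$N\ge\frac18\sqrt{\frac{l}{\ln(100\,lQ)}}-1,\qquad N+R\ge10^{-5}l-1.\tag{1.6}$$

So, with polynomially many solves of the other blocks, matrix penalties give a quadratic saving over scalar ones and essentially no more. The saving requires updates of total rank proportional to $l$. We also show that it is unavailable to deterministic methods that solve all blocks equally often, such as ADMM and the scheme of [8].

Several ingredients are known.

- The scheme is a proximal path-following method in the sense of Tran-Dinh, Kyrillidis and Cevher [23], whose method requires a given self-concordant barrier. We replace the barrier by a Gibbs distribution built from the inexpensive subproblems. This follows the link between simulated annealing and the entropic barrier [1, 5, 14].
- The partial updating of $H$ goes back to Karmarkar [15]. A matrix form appears in [13].
- The first bound in (1.6) combines the alternating chain of Woodworth and Srebro [25] with the wall that Bubeck et al. [6] introduced for parallel subgradient queries. We build a wall that withstands exact minimization in an arbitrary metric.
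- The second bound reduces to a lower bound for matrix-vector products, of the kind proved in [4]. We prove the version for orthogonal matrices that the reduction needs.

Section 2 collects the tools. Section 3 presents the scheme and Section 4 proves (1.5). Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H=(v^THv)^{1/2}$.

A point $x_i$ is a *best response* to $\lambda$ if it minimizes $\theta_i(x_i)-\lambda^TA_ix_i$ over $\mathcal X_i$. In particular, $x_i^*$ is a best response to $\lambda^*$. The optimality condition of (1.2) says that

$$x_i=\mathsf S_i(\lambda,z,H)\iff x_i\text{ is a best response to }\lambda-H(A_ix_i-z).\tag{2.1}$$

If $x_i$ and $x_i'$ are best responses to $\lambda$ and $\lambda'$, adding the two defining inequalities gives

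$$(\lambda-\lambda')^T(A_ix_i-A_ix_i')\ge0.\tag{2.2}$$

In the rest of this section, $\pi$ is a probability distribution on a convex body $K\subset\mathbb R^l$. Its density is proportional to $e^{-V}$, where $V$ is continuous and convex on $K$. Its mean is $\mu$, its covariance is $\Sigma$, and $X\sim\pi$.

**Lemma 2.1.** *There is an absolute constant $C_0\ge1$ such that the following hold.*

1. *([21, Section 5]) $\mathbb E\,(v^T(X-\mu))^4\le C_0^2(v^T\Sigma v)^2$ for all $v$.*
2. *([21, Section 5]) Every closed halfspace containing a point $y$ has probability at least $1/e-\|y-\mu\|_{\Sigma^{-1}}$.*
3. *([10]) $\operatorname{Var}V(X)\le l$.*
4. *([16]) If $\Sigma=I$, then $\operatorname{Var}g(X)\le C_0^2\ln l\cdot\mathbb E\|\nabla g(X)\|^2$ for all smooth $g$.*

**Lemma 2.2** ([20, 21]; see also [18]). *Let $K$ be a ball of radius $\rho$. Let $V$ be $(\Omega/\rho)$-Lipschitz on $K$ and given by a value and gradient oracle. For $\xi,\vartheta\in(0,1)$, a randomized algorithm computes $\hat\mu$ and $\hat\Sigma$ such that, with probability at least $1-\vartheta$,*

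$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\xi,\qquad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\xi.\tag{2.3}$$

*Its numbers of oracle calls and arithmetic operations are polynomial in $l$, $1/\xi$, $1/\vartheta$ and $\ln(2+\Omega)$.*

This is the standard procedure of locating an approximate minimizer, rounding the distribution, sampling it, and taking empirical moments.

**Lemma 2.3.** *If $\|y-\mu\|_{\Sigma^{-1}}\le1/10$, then $y\in K$ and $V(y)\le\min_KV+4l$.*

*Proof.* Set $V=+\infty$ outside $K$, and assume $\min V=V(0)=0$. For $a\ge1$, convexity gives $V(ax)\ge aV(x)$, so $\int e^{-aV}\ge a^{-l}\int e^{-V}$. Differentiating at $a=1$ gives $\mathbb EV(X)\le l$. Hence the closed convex set $\{V\le4l\}$ has probability at least $3/4$.

If $y$ lay outside this set, some closed halfspace containing $y$ would miss it. By Lemma 2.1(2), that halfspace has probability at least $1/e-1/10>1/4$, a contradiction. ∎

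The next lemma describes a small tilt of $\pi$ followed by a small decrease of temperature.

**Lemma 2.4.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose $\mu=0$ and $\Sigma=I$. Let $d\in\mathbb R^l$ and $s\ge0$ satisfy $\omega:=\|d\|+s\sqrt l\le1/(2C_1)$. Let $\mu_+$ and $\Sigma_+$ be the mean and covariance of the density proportional to $\exp(-(1+s)(V(x)+d^Tx))$ on $K$. Then*

$$\|\Sigma_+-I\|\le C_1\omega,\qquad\|\Sigma_+-I\|_F\le C_1\omega\sqrt{\ln l},\qquad\|\mu_++d\|\le C_1(\|d\|^2+s\sqrt l).$$

*Proof.* We pass to the new density in two stages. Each multiplies its starting density by $e^{-\tau G}$, $0\le\tau\le1$, and renormalizes. In the first stage $G=d^Tx$, and in the second $G=s(V+d^Tx)$. Let $\sigma_\tau$ be the standard deviation of $G$ at time $\tau$. Differentiation gives

$$\mu_\tau'=-\mathbb E[(G-\mathbb EG)(X-\mu_\tau)],\qquad\Sigma_\tau'=-\mathbb E[(G-\mathbb EG)(X-\mu_\tau)(X-\mu_\tau)^T].$$

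By the Cauchy–Schwarz inequality and Lemma 2.1(1),

$$\|\mu_\tau'\|_{\Sigma_\tau^{-1}}\le\sigma_\tau,\qquad|v^T\Sigma_\tau'v|\le C_0\sigma_\tau\,v^T\Sigma_\tau v.\tag{2.4}$$

Put $Y=\Sigma_\tau^{-1/2}(X-\mu_\tau)$. For symmetric $M$, Lemma 2.1(4) gives $\operatorname{Var}(Y^TMY)\le4C_0^2\ln l\,\|M\|_F^2$. Therefore

$$\|\Sigma_\tau^{-1/2}\Sigma_\tau'\Sigma_\tau^{-1/2}\|_F\le2C_0\sigma_\tau\sqrt{\ln l}.\tag{2.5}$$

In the first stage $\sigma_\tau^2=d^T\Sigma_\tau d$, so (2.4) yields $\sigma_\tau'\le C_0\sigma_\tau^2/2$. Taking $C_1\ge C_0$, we get $\sigma_\tau\le2\|d\|$. In the second stage, $G$ is $s/(1+\tau s)$ times the current convex potential. Hence $\sigma_\tau\le s\sqrt l$ by Lemma 2.1(3).

The integral of $\sigma_\tau$ over both stages is thus at most $2\omega$. By (2.4), $e^{-2C_0\omega}I\preceq\Sigma_\tau\preceq e^{2C_0\omega}I$ throughout. This gives the first bound, and integrating (2.5) gives the second.

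In the first stage $\mu_\tau'=-\Sigma_\tau d$ and $\|\Sigma_\tau-I\|=O(\|d\|)$, so the mean moves by $-d+O(\|d\|^2)$. In the second it moves by $O(s\sqrt l)$, by (2.4). This gives the third bound. ∎

Finally, for $H,S\succ0$ let $\operatorname{dist}(H,S):=\sum_j|\ln\nu_j|$, where the $\nu_j$ are the eigenvalues of $H^{-1/2}SH^{-1/2}$. This is a metric. Its triangle inequality follows from Horn's log-majorization for the singular values of a product [3].

## 3. A scheme that updates the multiplier and the penalty matrix

Fix the parameters

$$\delta=\frac1{100C_1},\qquad s=\frac{\delta^2}{\sqrt l},\qquad\rho=\frac{4\sqrt{l+2}}\delta,\qquad\beta=\frac\epsilon m,\qquad\Gamma=\frac m\beta,$$

$$t_k=\frac{\delta^2(1+s)^k}{4\rho^2\Gamma},\qquad N=\min\Big\{k\ \Big|\ t_k\ge\frac{128\,l\rho^2\Gamma}{\epsilon^2}\Big\}.$$

Then $N=O(\sqrt l\,L)$. Let $B=\{\lambda\mid\|\lambda\|\le\rho\}$.

For $i<m$ put $x_i(\lambda):=\mathsf S_i(\lambda,0,\beta I)$, and define

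$$f(\lambda):=\sum_{i<m}\max_{x_i\in\mathcal X_i}\Big\{\lambda^TA_ix_i-\theta_i(x_i)-\frac\beta2\|A_ix_i\|^2\Big\}-b^T\lambda.$$

The function $f$ is convex, with $\nabla f(\lambda)=\sum_{i<m}A_ix_i(\lambda)-b$. One solve of each block $i<m$ gives its value and gradient.

By (2.1) and (2.2), each map $\lambda\mapsto A_ix_i(\lambda)$ is $(1/\beta)$-Lipschitz. Also $x_i^*=x_i(\lambda^*+\beta A_ix_i^*)$. Using (1.3) and $b=\sum_iA_ix_i^*$, we obtain

$$\nabla f\text{ is }\Gamma\text{-Lipschitz},\qquad\|\nabla f\|\le(m-1)\frac{\rho+2}\beta+1\le2\rho\Gamma\quad\text{on }B.\tag{3.1}$$

The scheme keeps a vector $p^k$, the current contribution of block $m$ to the constraint. Let $\pi_k$ be the distribution on $B$ with density proportional to

$$\exp\big(-t_k(f(\lambda)+\lambda^Tp^k)\big),$$

and let $\mu_k$ and $\Sigma_k$ be its mean and covariance.

**Algorithm 1.** Set $p^0=0$ and $H_0=I$. For $k=0,\dots,N-1$, do the following.

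1. *Multiplier update from blocks $1,\dots,m-1$.* Apply Lemma 2.2 to $\pi_k$ with $\xi=s$ and $\vartheta=1/(10N)$. Set $\lambda^{k+1/2}=\hat\mu$ and $S_k=t_k\hat\Sigma$.
2. *Penalty update.* Compute a spectral decomposition $H_k^{-1/2}S_kH_k^{-1/2}=\sum_j\nu_jw_jw_j^T$, and set
$$H_{k+1}=H_k+\sum_{j:\,|\ln\nu_j|>1/20}(\nu_j-1)\,H_k^{1/2}w_jw_j^TH_k^{1/2}.$$
3. *Solve of block $m$.* Set $x_m^{k+1}=\mathsf S_m(\lambda^{k+1/2},p^k,H_{k+1})$ and $p^{k+1}=A_mx_m^{k+1}$.
4. *Multiplier update from block $m$.* Set $\lambda^{k+1}=\lambda^{k+1/2}-H_{k+1}(p^{k+1}-p^k)$.

Return $(x_1(\lambda^N),\dots,x_{m-1}(\lambda^N),x_m^N)$.

*Remark* 3.1. Steps 3 and 4 have the form of the subproblem and the intermediate multiplier update in [8, Algorithm 1]. By (2.1), $x_m^{k+1}$ is a best response to $\lambda^{k+1}$.

*Remark* 3.2. The derivative of $\mu_k$ with respect to $p^k$ is $-t_k\Sigma_k$. A penalty $H_{k+1}\approx t_k\Sigma_k$ therefore tells block $m$ how the other blocks will move the multiplier in response to its decision.

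*Remark* 3.3. Step 2 resets to $1$ each eigenvalue $\nu_j$ of $H_k^{-1}S_k$ with $|\ln\nu_j|>1/20$, and leaves the others unchanged. Hence

$$e^{-1/20}S_k\preceq H_{k+1}\preceq e^{1/20}S_k,\qquad\operatorname{dist}(H_{k+1},S_k)\le\operatorname{dist}(H_k,S_k)-\frac{\operatorname{rank}(H_{k+1}-H_k)}{20}.\tag{3.2}$$

The following lemma explains the choice of $N$.

**Lemma 3.1.** *If $\|\lambda^N-\mu_N\|_{\Sigma_N^{-1}}\le\delta$, then the returned point $x$ is an $\epsilon$-solution.*

*Proof.* Write $\lambda=\lambda^N$ and $F(y)=f(y)+y^Tp^N$. The residual $r=\sum_iA_ix_i-b$ equals $\nabla F(\lambda)$. By Lemma 2.3, $\lambda\in B$ and $F(\lambda)\le\min_BF+4l/t_N$. For $y\in B$ and $a\in(0,1]$, (3.1) gives

$$-\frac{4l}{t_N}\le F(\lambda+a(y-\lambda))-F(\lambda)\le a\,r^T(y-\lambda)+2a^2\rho^2\Gamma.$$

Take $a=\epsilon/(8\rho^2\Gamma)$ and minimize over $y\in B$. This yields $\lambda^Tr+\rho\|r\|\le\epsilon/2$.

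By the definition of $x_i(\lambda)$ and Remark 3.1, every block satisfies

$$\theta_i(x_i)-\lambda^TA_ix_i\le\theta_i(x_i^*)-\lambda^TA_ix_i^*+\beta/2.$$

Summing over $i$ gives

$$\theta(x)-\theta(x^*)\le\lambda^Tr+\epsilon/2\le\epsilon-\rho\|r\|.$$

The saddle point property gives $\theta(x)-\theta(x^*)\ge(\lambda^*)^Tr\ge-\|r\|$. Since $\rho\ge2$, we conclude that $\|r\|\le\epsilon$ and $|\theta(x)-\theta(x^*)|\le\epsilon$. ∎

## 4. Convergence

We say that iteration $k$ is *centered* if there are a vector $y$ and a best response $x_m$ to $y$ such that

$$\|y-\mu_k\|_{\Sigma_k^{-1}}+t_k\|A_mx_m-p^k\|_{\Sigma_k}\le\delta.\tag{4.1}$$

**Lemma 4.1.** *Iteration $0$ is centered.*

*Proof.* The uniform distribution on $B$ has mean $0$ and covariance $\sigma^2I$, where $\sigma=\rho/\sqrt{l+2}=4/\delta$. By (3.1), $t_0f$ varies by at most $\delta^2$ on $B$. So the density of $\pi_0$ relative to the uniform distribution lies in $[e^{-\delta^2},e^{\delta^2}]$. It follows that

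$$\|\mu_0\|\le2\delta^2\sigma,\qquad\frac{\sigma^2}4I\preceq\Sigma_0\preceq\rho^2I.$$

For $(y,x_m)=(\lambda^*,x_m^*)$, the left side of (4.1) is at most $2/\sigma+4\delta^2+t_0\rho\le\delta/2+5\delta^2\le\delta$. ∎

**Lemma 4.2.** *Suppose that iteration $k$ is centered and that (2.3) holds in its Step 1. Then*

$$\|\lambda^{k+1}-\mu_{k+1}\|_{\Sigma_{k+1}^{-1}}\le\delta,\qquad\operatorname{dist}(\Sigma_k,\Sigma_{k+1})\le\sqrt{l\ln l}.\tag{4.2}$$

*In particular, iteration $k+1$ is centered, with the pair $(\lambda^{k+1},x_m^{k+1})$.*

*Proof.* Let $(y,x_m)$ satisfy (4.1). We use the coordinates $\Sigma_k^{-1/2}(\lambda-\mu_k)$, in which $\pi_k$ has mean $0$ and covariance $I$. Put

$$a=\Sigma_k^{-1/2}(y-\mu_k),\qquad g=\Sigma_k^{-1/2}(\lambda^{k+1/2}-\mu_k),\qquad u=\Sigma_k^{-1/2}(\lambda^{k+1}-\mu_k),$$

$$c=t_k\Sigma_k^{1/2}(A_mx_m-p^k),\qquad d=t_k\Sigma_k^{1/2}(p^{k+1}-p^k),\qquad M=t_k^{-1}\Sigma_k^{-1/2}H_{k+1}\Sigma_k^{-1/2}.$$

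Then $\|a\|+\|c\|\le\delta$ and $\|g\|\le\delta^2$. By (2.3) and (3.2), $\|M-I\|\le1/10$. Step 4 reads $u=g-Md$.

By Remark 3.1 and (2.2), $(u-a)^T(d-c)\ge0$. Equivalently,

$$(d-c)^TM(d-c)\le(g-a-Mc)^T(d-c).$$

Hence $0.9\|d-c\|\le\|g\|+\|a\|+1.1\|c\|$, which gives $\|d\|\le3\delta$.

In these coordinates, $\pi_{k+1}$ arises from $\pi_k$ exactly as in Lemma 2.4, with $s\sqrt l=\delta^2$ and $\omega\le4\delta$. So $\|\Sigma_+-I\|\le0.04$, and

$$\|u-\mu_+\|\le\|g\|+\|(M-I)d\|+\|d+\mu_+\|\le\delta^2+0.3\delta+10C_1\delta^2\le0.41\delta.$$

This proves the first inequality in (4.2). For the second, use $|\ln\nu|\le2|\nu-1|$ on the eigenvalues of $\Sigma_+$:

$$\operatorname{dist}(\Sigma_k,\Sigma_{k+1})\le2\sqrt l\,\|\Sigma_+-I\|_F\le\sqrt{l\ln l}.\qquad∎$$

**Theorem 4.3.** *Let (1.1) be normalized, let $\epsilon\in(0,1)$, and let $L=\ln(lm/\epsilon)$. Algorithm 1 solves block $m$ at most $O(\sqrt l\,L)$ times. With probability at least $9/10$, all of the following hold.*

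1. *The returned point is an $\epsilon$-solution.*
2. *The total update rank is $R=O(l\sqrt{\ln l}\,L)$.*
3. *Each other block is solved $\operatorname{poly}(l,L)$ times, always with penalty $\beta I$. The remaining arithmetic is polynomial in $L$ and the dimensions of (1.1).*

*The implied constants and polynomials are absolute.*

*Proof.* With probability at least $9/10$, (2.3) holds in every iteration. On this event, Lemmas 4.1 and 4.2 give (4.2) for all $k<N$. Assertion 1 follows from Lemma 3.1.

For assertion 2, (2.3) gives $\operatorname{dist}(S_k,t_k\Sigma_k)\le2ls$. Together with (4.2), this yields

$$\operatorname{dist}(S_{k-1},S_k)\le4ls+l\ln(1+s)+\sqrt{l\ln l}=O(\sqrt{l\ln l}).$$

Put $\Phi_k=\operatorname{dist}(H_{k+1},S_k)$. By (3.2) and the triangle inequality, for $k\ge1$,

$$\operatorname{rank}(H_{k+1}-H_k)\le20\big(\Phi_{k-1}-\Phi_k+\operatorname{dist}(S_{k-1},S_k)\big).$$

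The first update has rank at most $l$, and $\Phi_0\le l/20$. Summing gives $R\le2l+O(N\sqrt{l\ln l})$.

For assertion 3, we must bound the Lipschitz constants in Lemma 2.2, and hence $\|p^k\|$. Let $k\ge1$. By Lemma 2.3, $\lambda^k\in B$. Comparing $\lambda^k$ with a minimizer of $y^Tp^k$ over $B$, and using Lemma 2.3 and (3.1), we get

$$(\lambda^k)^Tp^k\le-\rho\|p^k\|+4\rho^2\Gamma+4l/t_0.$$

Applying (2.2) to $(\lambda^k,x_m^k)$ and $(\lambda^*,x_m^*)$ gives

$$(\lambda^k)^Tp^k\ge-\|p^k\|-(\rho+1).$$

Hence $\|p^k\|$ is bounded by a polynomial in $lm/\epsilon$. Each use of Lemma 2.2 therefore has $\ln(2+\Omega)=O(L)$, $1/\xi=O(\sqrt l)$ and $1/\vartheta=O(\sqrt l\,L)$. ∎

If the algorithm is stopped whenever it would exceed the bounds in assertions 2 and 3, these bounds hold on every run. The success probability is still at least $9/10$.

## 5. Lower bounds

Fix $l,m\ge2$ and $\epsilon\le1/(100l^2)$. A method is *reliable* if it returns an $\epsilon$-solution with probability at least $2/3$ on every normalized problem.

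In this section $N$, $Q\ge1$ and $R$ are bounds that the method respects on every run. When it receives simulated answers, we stop it before it exceeds them, and let it output $0$ if it has no output. All hard instances have $A_i=I$, and their blocks $2,\dots,m-1$ are trivial: $\mathcal X_i=\{0\}$ and $\theta_i=0$.

### 5.1. Arbitrary penalty matrices

The first instance asks for the decomposition of a vector into two parts with the smallest sum of two norms.

Let $J$ be even with $2\le J\le l$, and let $\kappa=1/(2J)$. Let $v_1,\dots,v_J$ be orthonormal, and put $v_{J+1}=0$. Define

$$a_j=J(v_j-v_{j+1})\quad(1\le j\le J),\qquad W_h=\{u\mid\|u\|\le1,\ |v_j^Tu|\le\kappa\text{ for }j\le h\}.$$

Let $I_1$ be the set of even indices in $\{1,\dots,J\}$, and $I_m$ the set of odd ones. For $i\in\{1,m\}$, define the norm

$$\phi_i(x)=\min\Big\{c_0+\sum_{j\in I_i}|c_j|\ \Big|\ x=c_0u+\sum_{j\in I_i}c_ja_j,\ c_0\ge0,\ u\in W_J\Big\}.\tag{5.1}$$

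The instance is

$$\min\{\kappa\phi_1(x_1)+\kappa\phi_m(x_m)\mid x_1+x_m=\kappa v_1\}.\tag{5.2}$$

Since $v_1=\frac1J\sum_ja_j$, its optimal value is at most $\kappa^2$. Moreover, $\kappa\|x\|\le\phi_i(x)\le\|x\|/\kappa$. So optimal blocks have norm at most $1$, and both objective terms are $1$-Lipschitz. Thus (5.2) is normalized.

For $1\le h\le J$, define the truncated norm $\phi_i^h$ by (5.1), with $W_h$ in place of $W_J$ and with only the indices $j<h$ of $I_i$. It depends only on $v_1,\dots,v_h$.

A *record at level $h$* for block $i$ consists of a point $x$, an optimal representation $(u,c)$ for $\phi_i^h(x)$, and a subgradient $y\in\partial\phi_i^h(x)$. We call it *valid* if

$$|v_j^Tu|\le\kappa\quad\text{and}\quad|v_j^Ty|\le\kappa\qquad(h<j\le J).\tag{5.3}$$

**Lemma 5.1.** *Consider a record at a level $h\notin I_i$. The component of $y$ orthogonal to $v_1,\dots,v_h$ has norm at most $1$. If the record is valid, then*

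$$\phi_i(x)=\phi_i^h(x),\qquad y\in\partial\phi_i(x),\qquad\phi_i(x)\ge\bar y^Tx,\quad\text{where }\bar y=2\sum_{j=1}^Jv_j.$$

*Proof.* Since $y$ is a subgradient of the norm $\phi_i^h$, we have $y^Tx=\phi_i^h(x)$. We also have $y^Tw\le1$ on $W_h$, and $|y^Ta_j|\le1$ for $j\in I_i$ with $j<h$. The set $W_h$ contains all unit vectors orthogonal to $v_1,\dots,v_h$, which proves the first claim.

Now assume (5.3). For $j>h$ it gives $|y^Ta_j|\le2J\kappa=1$. Since $h\notin I_i$ and $W_J\subseteq W_h$, it follows that $\phi_i(x')\ge y^Tx'$ for all $x'$.

Also $u\in W_J$, so the recorded representation is feasible in (5.1). Hence $\phi_i(x)\le\phi_i^h(x)=y^Tx$. This proves $\phi_i(x)=\phi_i^h(x)$ and $y\in\partial\phi_i(x)$.

Finally, the representation does not use $a_J$. We have $\bar y^Ta_j=0$ for $j<J$, and $\bar y^Tu\le1$. Thus $\bar y^Tx\le c_0\le\phi_i(x)$. ∎

**Theorem 5.2.** *Let $\epsilon\le1/(100l^2)$, and allow arbitrary penalty matrices in all solves.*

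1. *Every reliable method has $N\ge\frac18\sqrt{l/\ln(100\,lQ)}-1$.*
2. *Every reliable deterministic method makes, in the worst case, more than $(l-6)/4$ solves of blocks $1$ and $m$ together.*

*Proof.* Put $J=2N+2$. Run the method with $b=\kappa v_1$ against the following simulated answers. After $k$ solves of block $m$:

- a solve of block $1$ is answered with the objective $\kappa\phi_1^{2k+1}$;
- the next solve of block $m$ is answered with the objective $\kappa\phi_m^{2k+2}$.

For the answer $x$ to a query $(\lambda,z,H)$, make a record at that level with $y=(\lambda-H(x-z))/\kappa$. This is a subgradient by (2.1). When the method outputs $(x_1,x_m)$, make a record for $x_1$ at level $J-1$, and then one for $x_m$ at level $J$. Break ties by a fixed measurable rule.

The levels never decrease. Hence a record at level $h$ depends only on $v_1,\dots,v_h$ and the random choices of the method. By parity, $h\notin I_i$ in every record.

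Suppose that all records are valid. By Lemma 5.1 and (2.1), every simulated answer is the true answer for (5.2). So the true run produces the same output. If its residual has norm at most $\epsilon$, its objective value is at least

$$\kappa\,\bar y^T(x_1+x_m)\ge2\kappa^2-2\kappa\sqrt J\,\epsilon\ge2\kappa^2-\epsilon>\kappa^2+\epsilon.$$

The last step uses $\kappa^2\ge1/(4l^2)$. The output is therefore not an $\epsilon$-solution. It remains to make the records valid.

For assertion 1, suppose that the bound fails. Then $16J^2\le l/\ln(100\,lQ)$, and in particular $J\le l/2$. Choose the orthonormal system uniformly at random. Given $v_1,\dots,v_h$, each later $v_j$ is uniform on the unit sphere of a space of dimension at least $l/2$.

The components of $u$ and $y$ in that space have norm at most $1$. By the spherical cap bound [2, Lemma 2.2], each inequality in (5.3) fails with probability at most

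$$2e^{-l\kappa^2/4}\le\frac2{100\,lQ}.$$

There are at most $3Q$ records, with at most $2J$ inequalities each. So all records are valid with probability at least $0.88$. This contradicts reliability.

For assertion 2, suppose that the two blocks are solved at most $q\le(l-6)/4$ times in total, and take $N=q$. Choose each $v_j$ only when the simulation first needs it, orthogonal to the earlier $v$'s and to all $u$ and $y$ recorded so far. This imposes at most $J-1+2(q+2)=4q+5<l$ linear conditions, so it is possible. All records are then valid, and the method fails. ∎

*Remark* 5.1. Assertion 2 covers ADMM and the exact scheme of [8], under any deterministic rule that chooses the penalty matrices from the answers seen so far. In the worst case they need more than $(l-6)/8$ sweeps.

### 5.2. Penalty updates of small total rank

The second instance is a linear system. We first bound the number of matrix-vector products needed to solve it.

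**Lemma 5.3.** *Let $n$ be even, let $U$ be uniformly distributed on $SO(n)$, and let $e_1$ be the first coordinate vector. Let $\mathcal E$ be the event $\sigma_{\min}(I-U)\ge1/(5n)$. Then $\Pr(\mathcal E)\ge0.92$.*

*Suppose a randomized algorithm makes at most $10^{-4}n-1$ adaptive products with $U$ or $U^T$, and returns a vector $x$. Then*

$$\Pr\big(\mathcal E\text{ and }\|e_1-(I-U)x\|<1/(22n)\big)\le0.05.$$

*Proof.* The eigenangles of $U$ in $[0,\pi]$ have intensity $\frac1\pi(1+2\sum_{j=1}^{n/2-1}\cos^2j\varphi)\le n/\pi$; see [22, Chapter 3]. So there is an eigenangle below $1/(4n)$ with probability at most $1/(4\pi)$. This proves the first claim, and shows that $I-U$ is almost surely invertible.

Add $Ux$ as a last product. At any time, let $\mathcal S$ be the subspace on which the products have revealed $U$. Put $\mathcal T=U\mathcal S$ and $\mathcal D=(I-U)\mathcal S$. For $w\in\mathcal S$,

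$$w^T(I-U)w=-(Uw)^T(I-U)w=\tfrac12\|(I-U)w\|^2.\tag{5.4}$$

Hence both $\mathcal S^\perp$ and $\mathcal T^\perp$ are complements of $\mathcal D$.

Suppose $g\in\mathcal S^\perp$, $g'\in\mathcal T^\perp$ and $g-g'=(I-U)w$ with $w\in\mathcal S$. Then $g-w=g'-Uw$, and taking norms gives $\|g\|=\|g'\|$. So the two complements induce the same Euclidean structure on the quotient $\mathbb R^n/\mathcal D$. We follow the norm of the class $\bar e$ of $e_1$ in this quotient. Initially it is $1$.

Discard products whose result is already known. Each remaining product may be taken to be $Uq$ with a unit vector $q\perp\mathcal S$, or $U^Tq$ with a unit vector $q\perp\mathcal T$. By invariance, its result is conditionally uniform on the unit sphere of $\mathcal T^\perp$ or $\mathcal S^\perp$, respectively.

In the quotient, therefore, the query is a known unit vector $a$ and the result is a uniform unit vector $z$. The direction $a-z$ is added to $\mathcal D$. In both cases, the new norm of $\bar e$ is the length of its projection along $a-z$ onto $a^\perp$:

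$$\|\bar e_{\rm new}\|^2=\Big\|\bar e-\frac{\langle\bar e,a\rangle}{1-\langle a,z\rangle}(a-z)\Big\|^2=\|\bar e\|^2\Big(1+\frac{2\alpha\zeta}{1-\eta}\Big).$$

Here $\alpha=\langle\bar e,a\rangle/\|\bar e\|$, $\zeta=\langle\bar e,z\rangle/\|\bar e\|$ and $\eta=\langle a,z\rangle$.

The quotient has dimension at least $n/2$. So $\zeta$ and $\eta$ have conditional mean $0$ and second moment at most $2/n$. Summing over the at most $10^{-4}n$ products, we get

$$\mathbb E\sum(\zeta^2+\eta^2)\le4\cdot10^{-4},\qquad\mathbb E\Big(\sum2\alpha\zeta\Big)^2\le8\cdot10^{-4}.$$

With probability at least $0.95$, then, $\sum(\zeta^2+\eta^2)\le10^{-2}$ and $\sum2\alpha\zeta\ge-1$. On this event every $|\zeta|$ and $|\eta|$ is at most $1/10$. The inequality $\ln(1+\gamma)\ge\gamma-\gamma^2$ for $|\gamma|\le1/2$ gives

$$\ln\Big(1+\frac{2\alpha\zeta}{1-\eta}\Big)\ge2\alpha\zeta-7(\zeta^2+\eta^2).$$

So at the end $\|\bar e\|^2\ge e^{-1.07}\ge1/4$.

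Let $g\in\mathcal S^\perp$ represent the final $\bar e$, and put $r=e_1-(I-U)x$. Since $x\in\mathcal S$, we have $g-r=(I-U)w$ for some $w\in\mathcal S$. On $\mathcal E$, (5.4) gives

$$\tfrac12\|g-r\|^2=-w^Tr\le5n\,\|g-r\|\,\|r\|.$$

Thus $1/2\le\|g\|\le11n\|r\|$. ∎

**Theorem 5.4.** *Let $\epsilon\le1/(100l^2)$. Every reliable method has $N+R\ge10^{-5}l-1$. This holds even if blocks $1,\dots,m-1$ are given to it explicitly.*

*Proof.* Suppose that the bound fails. Let $n$ be the largest even integer with $2n\le l$. Then $2(N+R)\le10^{-4}n-1$.

Regard $\mathbb R^{2n}$ as a coordinate subspace of $\mathbb R^l$. With $U$ as in Lemma 5.3, take zero objective functions and

$$\mathcal X_1=\{(w,w)\mid w\in\mathbb R^n\},\qquad\mathcal X_m=\{(w,Uw)\mid w\in\mathbb R^n\},\qquad b=\frac{(e_1,0)}{8n}.$$

The constraint is equivalent to $x_m=(w,Uw)$, $x_1=-(Uw,Uw)$ and $(I-U)w=e_1/(8n)$. On $\mathcal E$, both blocks of the solution have norm at most $5\sqrt2/8<1$. So the problem is normalized, with $\lambda^*=0$.

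If $x_m=(w,Uw)$ is part of an $\epsilon$-solution, subtracting the two halves of the residual gives

$$\|e_1-(I-U)(8nw)\|\le8\sqrt2\,n\epsilon<\frac1{22n}.$$

It remains to simulate the solves of block $m$. The orthogonal projection onto $\mathcal X_m$ is

$$P(w,w')=\tfrac12(w+U^Tw',\ Uw+w'),$$

and it costs two products. By (1.4), $H_j=\gamma_jI+E_j$ with $\gamma_j>0$. Here the range of $E_j$ lies in the sum $\mathcal Z_j$ of the ranges of the first $j$ updates. The spaces $\mathcal Z_j$ are nested and have dimension at most $R$.

The solution $x$ of the $j$th solve satisfies

$$\gamma_jx+PE_jx=P(\lambda+H_jz).$$

It therefore lies in the span of $P\mathcal Z_j$ and $P(\lambda+H_jz)$. This span is contained in $\mathcal X_m$, so $x$ is found by minimizing the known quadratic in (1.2) over it.

All solves together need at most $N+R$ projections, that is, $2(N+R)$ products. We have obtained an algorithm for which the event in Lemma 5.3 has probability at least $0.92\cdot\frac23>0.05$. This is a contradiction. ∎

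### 5.3. The optimal number of solves

**Corollary 5.5.** *Let $1\le k\le l$ and $\epsilon\le1/(100l^2)$. Consider reliable methods with $r_j\le k$ for all $j$ and $Q\le m(lL)^C$, where $C$ is any sufficiently large constant. The least possible worst-case number $N_k$ of solves of block $m$ satisfies*

$$c\Big(\sqrt{\frac lL}+\frac lk\Big)-1\ \le\ N_k\ \le\ c'L\Big(\sqrt l+\frac{l\sqrt{\ln l}}k\Big),$$

*where $c,c'>0$ depend only on $C$.*

*Proof.* We have $R\le kN$ and $\ln(100\,lQ)=O(L)$. The lower bound follows from Theorems 5.2 and 5.4.

For the upper bound, run Algorithm 1 and add the rank-one terms of Step 2 in groups of at most $k$. Every intermediate matrix is positive definite. Make one solve with each intermediate matrix and discard its result. This adds at most $R/k$ solves, where $R$ is the rank bound of Theorem 4.3. ∎

## 6. Concluding remarks

For general convex problems at high accuracy, with polynomially many solves of the other blocks, a variable penalty matrix reduces the number of solves of one designated block from about $l$ to about $\sqrt l$. Up to logarithmic factors, no method does better. Tuning a scalar penalty gives no such reduction, and neither do updates of bounded rank.

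Algorithm 1 settles a question of complexity and has not been tested numerically. Its sampling step solves the inexpensive blocks a large polynomial number of times, and we have not determined the smallest number that suffices.

Two further questions remain open. Theorem 5.4 gives no information about diagonal penalties, since a change of diagonal can have full rank. And Theorem 5.2(2) rules out a sublinear number of solves of two blocks at once only for deterministic methods.
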